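# Identifiability from the Multivariate Hazard Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The hazard function of a random vector is its density divided by its survival function. It is known to determine a bivariate law once both marginals are given. This paper asks when it determines the law with no other information. An inversion formula is obtained, together with a sharp integral test in terms of the cross-ratio. The question is then settled for Archimedean copulas with positive continuous density in every dimension, and for bivariate Gaussian copulas. In particular, a $d$-variate Gumbel-Hougaard law is determined by its hazard if and only if its parameter exceeds $d$, and a bivariate normal law if and only if its correlation is positive.

# 1 Introduction

In [2], Carabarin Aguirre and Ivanoff estimate the integrated hazard of a multivariate failure time that is censored by a random set. One of their applications tests the equality of two distributions by comparing the two estimated hazards. Such a test relies on different distributions having different hazards. We call a law *determinate* if no other law has its hazard, and we ask which laws are determinate. The competing law may have any marginals and any dependence structure.

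The hazard in question is Basu's failure rate [1]. In two dimensions, the hazard and the two marginals determine the survival function through a Volterra equation (cf. [8]). The marginals cannot always be dropped: Puri and Rubin [13] showed that the laws with constant hazard form a family of mixtures of exponential laws, and Siegrist [15] studied constant rates on partially ordered sets. Navarro [10] gives conditions under which the failure rate characterizes a bivariate law. We have not had access to the full text of that note, but we know of no earlier necessary and sufficient criterion, nor of one based on the strength of dependence.

Our first aim is to recover the law from its hazard. When the hazard is integrable along the coordinate directions, an explicit iteration produces two laws whose conditional hazards bracket those of every solution. The law is determinate exactly when the iteration converges.

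Our second aim is to decide determinacy from the dependence structure. Let $S$ be the survival function and $\theta$ the cross-ratio of Clayton [3] and Oakes [11]. The main theorem is an integral test, which shows for instance that a smooth bivariate law is determinate whenever

$$\liminf_{S\to0}\ (\theta-1)\log(1/S)>1 .$$

The constant 1 is best possible. Thus sufficient positive dependence in the tail makes both marginals redundant, although independence never does. The amount needed varies considerably between families. Any positive correlation suffices for the normal law, while the positive stable frailty model of [5] requires Kendall's tau to exceed $1/2$.

The main tool is the method of upper and lower solutions (cf. [14]). We apply it to the equations for the hazard gradient of [7], which also underlie Dabrowska's representation [4]. The resulting order is analogous to the planar ordering of Gibbs measures for directed polymers [6], although no result from that theory is used.

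The paper is organized as follows. In §2 we set up the problem and prove a comparison principle. The inversion formula is in §3 and the integral test in §4. In §5 we treat Archimedean and Gaussian copulas. We then return to the two-sample test and show that, under positive dependence, one marginal always resolves any remaining ambiguity.

# 2 Framework and Definitions

## 2.1 The Set-up

Let $T$ be $(0,\infty)^d$ or $\mathbf R^d$, $d\ge2$, with the coordinatewise order, and let $E_t=\{s\in T:s\ge t\}$. A set $G$ is an *upper set* if $E_t\subseteq G$ for all $t\in G$. An absolutely continuous law $\nu$ on $T$ has survival function $S_\nu(t)=\nu(E_t)$. As in [2], its hazard is its density divided by $S_\nu$, and is zero where $S_\nu=0$.

Throughout, $h$ is a positive continuous function on $T$ and $H(dt)=h(t)\,dt$. The letters $c$ and $C$ denote positive constants that may change from line to line.

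**Definition 2.1** *$\mathcal P(h)$ is the set of laws on $T$ whose hazard equals $h$ almost everywhere. A law $\mu$ with hazard $h$ is* determinate *if $\mathcal P(h)=\{\mu\}$.*

Smooth increasing changes of the coordinates carry $H$ to the integrated hazard of the transformed law. Determinacy is therefore a property of the copula.

If $\nu\in\mathcal P(h)$, then $S_\nu$ is a positive bounded solution of

$$F(t)=\int_{E_t}F\,dH. \tag{1}$$

Conversely, a positive bounded solution, divided by its supremum, is the survival function of a member of $\mathcal P(h)$. If there is such a solution, then $H(E_s)\ge1$ for all $s$. Since these sets decrease to $\emptyset$, it follows that

$$H(E_t)=\infty\quad\text{for all }t\in T. \tag{2}$$

We will use the standard Volterra series in the following form.

**Lemma 2.2** *Let $H(D)<\infty$ and let $F_0$ be a bounded Borel function on $D$. The equation $F(t)=F_0(t)+\int_{E_t\cap D}F\,dH$, $t\in D$, has exactly one bounded solution. It satisfies $|F|\le e^{H(D)}\sup|F_0|$, and $F\ge F_0$ if $F_0\ge0$.*

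**Proof:** The increasing $n$-tuples in $D$ have product measure at most $H(D)^n/n!$. This bounds the norm of the $n$th power of the integral operator, which is a positive operator. □

Taking $D=T\setminus G$ and $F_0(t)=\int_{E_t\cap G}F\,dH$ gives the following.

**Corollary 2.3** *Let $G$ be a nonempty open upper set with $H(T\setminus G)<\infty$. If $F>0$ solves (1) on $G$ and $\int_GF\,dH<\infty$, then some $\nu\in\mathcal P(h)$ has $S_\nu$ proportional to $F$ on $G$.*

## 2.2 Upper and lower pairs

Except in §5.1, we now take $d=2$ and write $t=(x,y)$. Subscripts $x$ and $y$ denote partial derivatives. For nonnegative Borel functions $u$ and $v$, define

$$\begin{aligned}
\mathcal Av(x,y)&=\int_y^\infty h(x,y')\exp\Big(-\int_y^{y'}v(x,z)\,dz\Big)dy',\\
\mathcal Bu(x,y)&=\int_x^\infty h(x',y)\exp\Big(-\int_x^{x'}u(z,y)\,dz\Big)dx'.
\end{aligned}$$

Both operators reverse order. The *hazard gradient* $(a_\nu,b_\nu)$ of $\nu\in\mathcal P(h)$ is given by

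$$a_\nu S_\nu=\int_y^\infty(hS_\nu)(x,y')\,dy',\qquad b_\nu S_\nu=\int_x^\infty(hS_\nu)(x',y)\,dx'.$$

By Tonelli's theorem, the increment of $-\log S_\nu$ along any horizontal or vertical segment is the integral of $a_\nu dx+b_\nu dy$. Hence the hazard gradient determines $\nu$, and it solves

$$u=\mathcal Av,\qquad v=\mathcal Bu. \tag{3}$$

In particular, $a_\nu\le\mathcal A0$ and $b_\nu\le\mathcal B0$.

**Definition 2.4** *Let $u,v$ be nonnegative, locally bounded Borel functions, with $u$ locally absolutely continuous on vertical lines and $v$ on horizontal lines. We call $(u,v)$ an* upper pair *if*

$$v_x\le uv-h\le u_y, \tag{4}$$

*where each inequality holds almost everywhere on every line in the direction of its derivative. It is a* lower pair *if both inequalities are reversed.*

A locally bounded solution of (3) is both an upper and a lower pair.

**Lemma 2.5** *Let $D\subset T$ be a compact set whose horizontal and vertical sections are intervals. Let $(\bar u,\bar v)$ be an upper pair and $(\underline u,\underline v)$ a lower pair on $D$. Suppose that $\bar u\le\underline u$ at the top of each vertical section, and $\underline v\le\bar v$ at the right end of each horizontal section. Then both inequalities hold throughout $D$.*

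**Proof:** Put $U=\bar u-\underline u$ and $V=\underline v-\bar v$. Then

$$U_y\ge\bar vU-\underline uV,\qquad V_x\ge\underline uV-\bar vU.$$

Thus $(U^+)_y\ge-CV^+$ and $(V^+)_x\ge-CU^+$. Let $M(s)$ be the supremum of $\max(U^+,V^+)$ over $D\cap\{x+y\ge s\}$, or zero if that set is empty. Integrating from the ends of the sections gives $M(s)\le C\int_s^\infty M$. Since $M$ is bounded and vanishes for large $s$, Gronwall's inequality gives $M=0$. □

The next two lemmas construct solutions. In both, $G$ is a nonempty open upper set.

**Lemma 2.6** *Let $(\bar u,\bar v)$ be an upper pair and $(\underline u,\underline v)$ a lower pair on $G$, with $\underline v\le\bar v$. Suppose that*

$$\lim_{y\to\infty}\bar u\exp\Big(-\int^y\bar v\Big)=0,\qquad\lim_{x\to\infty}\underline v\exp\Big(-\int^x\underline u\Big)=0 \tag{5}$$

*along every vertical and horizontal half-line in $G$, respectively. Then (3) has a solution on $G$ with $\bar u\le u\le\underline u$ and $\underline v\le v\le\bar v$.*

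**Proof:** Integrating the differential inequalities, and using (5) and nonnegativity for the boundary terms, gives

$$\bar u\le\mathcal A\bar v,\qquad\mathcal B\bar u\le\bar v,\qquad\mathcal A\underline v\le\underline u,\qquad\underline v\le\mathcal B\underline u.$$

The increasing map $\mathcal{BA}$ therefore satisfies $\mathcal{BA}\bar v\le\bar v$ and $\mathcal{BA}\underline v\ge\underline v$. Hence $(\mathcal{BA})^n\bar v$ decreases to some $v\ge\underline v$. Put $u=\mathcal Av$, so that $\bar u\le u\le\underline u$. Monotone and dominated convergence give $v=\mathcal Bu$. □

**Lemma 2.7** *Assume (2), and let $(u,v)$ be a locally bounded solution of (3) on $G$. Then (1) has a positive solution $F$ on $G$ such that $-d\log F=u\,dx+v\,dy$ along all horizontal and vertical segments.*

**Proof:** Since $u_y=uv-h=v_x$, Fubini's theorem shows that $u\,dx+v\,dy$ integrates to zero around every rectangle in $G$. It has a primitive on each quadrant $E_t\subset G$. Any finitely many quadrants meet in a quadrant, so these primitives can be joined into one, which we call $-\log F$.

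The equations (3) now read $uF=\int_y^\infty hF\,dy'$ and $vF=\int_x^\infty hF\,dx'$. Integrating them gives

$$F(x,y)-F(\infty,y)=\int_{E_{(x,y)}}F\,dH=F(x,y)-F(x,\infty).$$

Hence $F(\infty,y)=F(x,\infty)$ is a constant, and this constant is a lower bound for $F$. By (2), it is zero. □

# 3 Hazard Inversion and Identifiability

We begin with the familiar obstruction.

**Example 3.1** (cf. [13]) For every $k>0$, the survival function $\exp(-kx-y/k)$ has hazard $h=1$. More generally, the hazard of $S_1(x)^kS_2(y)^{1/k}$ does not depend on $k$. A law with independent components is therefore never determinate. □

In this example every horizontal or vertical strip has infinite integrated hazard. We now consider the opposite situation.

**Assumption 3.2** *$\mathcal A0$ and $\mathcal B0$ are locally bounded, and $H(T\setminus E_t)<\infty$ for all $t\in T$.*

Starting from $h$ alone, define

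$$a_0=b_0=0,\qquad a_{n+1}=\mathcal Ab_n,\qquad b_{n+1}=\mathcal Ba_n. \tag{6}$$

**Theorem 3.3** *Under Assumption 3.2, $\mathcal P(h)$ is nonempty if and only if $H(T)=\infty$. In that case:*

1. *The even terms of (6) increase to a limit $(a_*,b_*)$, and the odd terms decrease to a limit $(a^*,b^*)$.*
2. *Every $\nu\in\mathcal P(h)$ satisfies $a_*\le a_\nu\le a^*$ and $b_*\le b_\nu\le b^*$.*
3. *Both $(a_*,b^*)$ and $(a^*,b_*)$ are hazard gradients of members of $\mathcal P(h)$.*

*Consequently, $\mathcal P(h)$ consists of a single law if and only if (6) converges, and the limit is then the hazard gradient of that law.*

**Proof:** Necessity of $H(T)=\infty$ follows from (2). Conversely, $H(T)=\infty$ and Assumption 3.2 imply (2). Statements 1 and 2 follow by induction, because $\mathcal A$ and $\mathcal B$ reverse order.

By dominated convergence, each pair in statement 3 solves (3). Each is locally bounded, so Lemma 2.7 supplies a positive solution $F$ of (1) on $T$. Fix $t$. For $s\le t$, Lemma 2.2 with $D=E_s\setminus E_t$ gives $F(s)\le e^{H(T\setminus E_t)}F(t)$. Thus $F$ is bounded and can be normalized to a survival function. □

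# 4 An Integral Test

In this section $\mu$ is a bivariate law with density $f$, survival function $S$, hazard $h$ and hazard gradient $(a,b)$. We write

$$\Lambda=-\log S,\qquad\theta=\frac{h}{ab}.$$

The function $\theta$ is the cross-ratio, which equals 1 under independence.

**Assumption 4.1** *The density $f$ is positive and continuous, and $a$ and $b$ are finite and continuously differentiable.*

Under this assumption, $(a,b)=\nabla\Lambda$ and

$$a_y=b_x=ab-h=(1-\theta)ab. \tag{7}$$

We can now state the main theorem.

**Theorem 4.2** *Let Assumption 4.1 hold. Suppose that $\theta\ge\vartheta(\Lambda)$ on $\{\Lambda\ge\lambda_0\}$, where $\lambda_0>0$ and $\vartheta\ge0$ is continuous on $[\lambda_0,\infty)$. Put*

$$r(\lambda)=\exp\Big(-\int_{\lambda_0}^\lambda(\vartheta(z)-1)\,dz\Big).$$

1. *If $\int_{\lambda_0}^\infty r<\infty$, then $\mu$ is determinate. Moreover, Assumption 3.2 holds, so (6) recovers $\mu$ from $h$.*
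2. *Suppose that $\int_{\lambda_0}^\infty r=\infty$ and that $\theta\le\vartheta(\Lambda)+\epsilon(\Lambda)$ on $\{\Lambda\ge\lambda_0\}$, for a continuous integrable $\epsilon\ge0$. Then $\mu$ is not determinate.*

The choice $\vartheta(\lambda)=1+k/\lambda$ makes $r$ proportional to $\lambda^{-k}$, and gives the condition in the Introduction. The Gumbel-Hougaard law with parameter $\alpha$ has $\theta=1+(\alpha-1)/\Lambda$, so the case $\alpha=2$ shows that the condition is sharp. The test is necessary and sufficient whenever $\theta$ is a function of $\Lambda$ up to an integrable error. We do not claim necessity without this restriction.

The proof uses upper and lower pairs built from the system

$$A'=\vartheta A-(1-A)B,\qquad B'=\vartheta B-(1+B)A. \tag{8}$$

**Lemma 4.3** *Let $\Pi=[0,1]\times[0,\infty)$.*

1. *A solution of (8) with $(A(L),B(L))\in\Pi$ exists on $[\lambda_0,L]$ and remains in $\Pi$. The function $r(A+B)$ is constant.*
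2. *The functions $u=a(1-A(\Lambda))$ and $v=b(1+B(\Lambda))$ form an upper pair where $\theta\ge\vartheta(\Lambda)$, and a lower pair where $\theta\le\vartheta(\Lambda)$.*
3. *If a solution remains in $\Pi$ on $[\lambda_0,\infty)$ and $\int^\infty r=\int^\infty1/r=\infty$, then*
$$Z(\lambda):=r(1+B)\exp\Big(-\int_{\lambda_0}^\lambda(1-A)\Big)\to0\quad\text{as }\lambda\to\infty.$$

**Proof:** The time-reversed vector field does not point out of $\Pi$ on any of its three sides. Also $(A+B)'=(\vartheta-1)(A+B)$, which gives the conserved quantity and excludes blow-up. This proves statement 1.

By (7) and (8),

$$u_y-(uv-h)=ab(\theta-\vartheta)A,\qquad(uv-h)-v_x=ab(\theta-\vartheta)B,$$

which proves statement 2.

For statement 3, put $k=r(A+B)$ and $Q=\exp(-\int_{\lambda_0}^\lambda(1-A))$. Then $Q$ is nonincreasing, and

$$Z=kQ-rQ',\qquad Z'=-\vartheta rQ.$$

The function $re^{-\lambda}$ has derivative $-\vartheta re^{-\lambda}$, and its limit is zero because $\int^\infty1/r=\infty$. Hence $r(\lambda)=\int_\lambda^\infty e^{\lambda-z}(\vartheta r)(z)\,dz$, and so $\int\vartheta r\ge\int r=\infty$. Since $\int\vartheta rQ\le Z(\lambda_0)$, we must have $Q\to0$. Finally, $-Q'$ is integrable and $1/r$ is not, so $\liminf(-rQ')=0$. As $Z$ is monotone, $Z\to0$. □

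**Proof of Theorem 4.2:** Let $G=\{\Lambda>\lambda_0\}$. Since $h=e^\Lambda f$, we have $H(\{\Lambda\le\lambda\})\le e^\lambda$ for every $\lambda$. Fix $t_1=(x_1,y_1)$ so large that $G$ contains $\{x\ge x_1\}$ and $\{y\ge y_1\}$. By (7),

$$b/r(\Lambda)\ \text{ is nonincreasing in }x\text{ on }G. \tag{9}$$

*Part 1.* Put $R(\lambda)=\int_\lambda^\infty r$. Along a horizontal line, $a\,dx=d\Lambda$. Hence (7) and (9) give

$$\mathcal B0=\int_x^\infty(ab-b_x)\,dx'\le b\Big(1+\frac{R(\Lambda)}{r(\Lambda)}\Big)\quad\text{on }G. \tag{10}$$

It follows that $\mathcal B0$ is locally bounded on $T$, and that

$$H(\{x\ge x_1,\ y<y_1\})\le\int_{\lambda_0}^{\Lambda(t_1)}(1+R/r)<\infty.$$

The same holds with the coordinates interchanged, and $H(\{t\le t_1\})<\infty$. As $t_1$ may be arbitrarily large, Assumption 3.2 holds.

Now take $\nu\in\mathcal P(h)$, $t\in G$ and $L>\Lambda(t)$. Solve (8) with $A(L)=1$ and $B(L)=R(L)/r(L)$. Let $(u,v)$ be the resulting upper pair on the compact set $D=E_t\cap\{\Lambda\le L\}$. The top and right ends of the sections of $D$ lie on $\{\Lambda=L\}$. There $u=0\le a_\nu$, and $b_\nu\le\mathcal B0\le v$ by (10). Lemmas 2.5 and 4.3 yield

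$$b_\nu(t)\le b(t)\Big(1+\frac{r(L)+R(L)}{r(\Lambda(t))}\Big).$$

Since $r$ is integrable, $r(L)+R(L)\to0$ along some sequence $L\to\infty$. Thus $b_\nu\le b$ on $G$, and by symmetry $a_\nu\le a$. But then $b_\nu=\mathcal Ba_\nu\ge\mathcal Ba=b$, and likewise $a_\nu\ge a$.

Hence $S_\nu=kS$ on $G$ for a constant $k$. Lemma 2.2, applied to $S_\nu-kS$ on $T\setminus G$, extends this equality to $T$. Therefore $\nu=\mu$.

*Part 2.* Let $\tilde r$ correspond to $\tilde\vartheta=\vartheta+\epsilon$, so that $cr\le\tilde r\le r$. By (7), $b/\tilde r(\Lambda)$ is nondecreasing in $x$ on $G$. Consequently

$$\int_{\Lambda(x,1)}^{\Lambda(x,2)}\frac{d\lambda}{\tilde r(\lambda)}=\int_1^2\frac{b}{\tilde r(\Lambda)}\,dy$$

does not tend to zero as $x\to\infty$. Thus $\int^\infty1/\tilde r=\infty$.

For each $L$, let $(A,B)$ and $(\tilde A,\tilde B)$ solve (8) with $\vartheta$ and $\tilde\vartheta$ respectively, both with value $(0,1/r(L))$ at $L$. They define an upper pair $(\bar u,\bar v)$ and a lower pair $(\underline u,\underline v)$ that agree on $\{\Lambda=L\}$. Lemmas 2.5 and 4.3 give

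$$\tilde A\le A,\qquad\tilde B\le B,\qquad c/r\le\tilde A+\tilde B\le A+B=1/r, \tag{11}$$

with $c$ independent of $L$. By the Arzelà-Ascoli theorem, we may let $L\to\infty$ along a subsequence and obtain solutions satisfying (11) on $[\lambda_0,\infty)$.

We check (5) for the limiting pairs. On a vertical half-line,

$$\bar u\exp\Big(-\int^y\bar v\Big)\le CaS=C\int_y^\infty f(x,y')\,dy'\to0.$$

On a horizontal half-line, (9) gives $b\le C\tilde r(\Lambda)$. The second limit in (5) then follows from statement 3 of Lemma 4.3, applied to $\tilde\vartheta$.

Lemmas 2.6 and 2.7 now give a positive solution $F$ of (1) on $G$. The ratio $\phi=F/S$ satisfies

$$a\tilde A(\Lambda)\le(\log\phi)_x\le aA(\Lambda),\qquad b\tilde B(\Lambda)\le-(\log\phi)_y\le bB(\Lambda).$$

By (11), $\phi$ is not constant. If $t\in G$ and $t\le t_1$, integration along a horizontal and then a vertical segment gives

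$$|\log\phi(t)-\log\phi(t_1)|\le\int_{\lambda_0}^{\Lambda(t_1)}1/r.$$

So $F\le CS$ on $G\cap\{t\le t_1\}$, and $F\,dH$ has finite mass there. Its mass on $\{x\ge x_1\}$ is $\sup_yF(x_1,y)\le C$, and similarly on $\{y\ge y_1\}$. Corollary 2.3 therefore supplies a member of $\mathcal P(h)$ other than $\mu$. □

**Example 4.4** The FGM copula considered in [2], with exponential marginals and $|\alpha|<1$, has

$$S=e^{-x-y}\big(1+\alpha(1-e^{-x})(1-e^{-y})\big).$$

Here $a$ and $b$ are bounded below and $\Lambda_{xy}=O(e^{-x-y})$, so $\theta=1+O(e^{-\Lambda})$. By part 2 of the theorem, none of these laws is determinate. □

# 5 Applications

## 5.1 The Hazard of an Archimedean Copula

In this subsection $d\ge2$ is arbitrary, $T=(0,\infty)^d$ and $|t|=t_1+\dots+t_d$. A law with a strict Archimedean survival copula can be written, after a change of coordinates, as $S(t)=\psi(|t|)$ (cf. [9]). We assume that it has a positive continuous density. Its hazard is then $g(|t|)$, where $g=(-1)^d\psi^{(d)}/\psi$.

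**Theorem 5.1** *The law with survival function $\psi(|t|)$ is determinate if and only if*

$$\int_1^\infty s^{d-2}g(s)\,ds<\infty. \tag{12}$$

**Proof:** Assume (12), and let $\nu\in\mathcal P(h)$. We first show, by a translation argument of Choquet-Deny type, that $S_\nu$ depends only on $|t|$.

The function $M(s)=\int_s^\infty\frac{(z-s)^{d-2}}{(d-2)!}g(z)\,dz$ decreases to zero. The integral of $hS_\nu$ over a face of $E_t$ is at most $M(|t|)S_\nu(t)$. Hence, for each coordinate vector $e_i$ and each $\tau>0$,

$$0\le\log S_\nu(t)-\log S_\nu(t+\tau e_i)\le\tau M(|t|).$$

Put $\phi(t)=S_\nu(t+\tau e_i-\tau e_j)/S_\nu(t)$ on any orthant $E_{t_0}$ where it is defined. Then $|\log\phi(t)|\le\tau M(|t|)$, so $\phi\to1$ at infinity. The translation preserves $h$, so (1) gives

$$\phi(t)=\frac1{\nu(E_t)}\int_{E_t}\phi\,d\nu.$$

If the continuous function $\phi$ had a maximum above 1 or a minimum below 1 at a point $t$, it would be constant on $E_t$, contrary to its limit. Therefore $\phi=1$, and $S_\nu(t)=\tilde\psi(|t|)$ for some function $\tilde\psi$.

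Both $\psi$ and $\tilde\psi$ solve

$$\chi(s)=\int_s^\infty\frac{(z-s)^{d-1}}{(d-1)!}g(z)\chi(z)\,dz. \tag{13}$$

Let $\Psi=\psi+\tilde\psi$, and suppose that $\psi\ne\tilde\psi$. Then some linear combination $\chi$ of the two has $\inf\chi/\Psi=0$ and $\sup\chi/\Psi=1$. The functions $\chi$ and $\Psi-\chi$ are nonzero nonnegative solutions of (13), and so are nonincreasing. They are strictly positive, since by Lemma 2.2 a bounded solution that vanishes on a half-line vanishes identically. Thus $\chi/\Psi$ approaches 0 and 1 only at infinity, and it equals $1/2$ at arbitrarily large points $s_1$.

At such a point, let $\chi_1$ be one of $\chi$ and $\Psi-\chi$ for which $\int_{s_1}^\infty g\chi_1\ge\frac12\int_{s_1}^\infty g\Psi$. For $s<s_1<z$,

$$1\le\frac{(z-s)^{d-1}}{(z-s_1)^{d-1}+(s_1-s)^{d-1}}\le2^{d-2}.$$

Combining these inequalities with (13) at $s_1$, where $\chi_1=\Psi/2$, we obtain

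$$\int_{s_1}^\infty(z-s)^{d-1}g(z)\big(\chi_1-2^{1-d}\Psi\big)(z)\,dz\ge0.$$

Lemma 2.2 with $D=\{|t|<s_1\}$ gives $\chi_1\ge2^{1-d}\Psi$ on $(0,s_1)$. One of the two choices of $\chi_1$ occurs for arbitrarily large $s_1$, which contradicts the normalization of $\chi$. This proves determinacy.

Conversely, suppose that (12) fails. We look for a solution of (1) of the form $e^{-t_1}\chi(|t|)$. This requires

$$\chi(s)=\int_s^\infty K(z-s)g(z)\chi(z)\,dz,\qquad K(z)=\int_0^ze^{-w}\frac{(z-w)^{d-2}}{(d-2)!}\,dw. \tag{14}$$

The kernel $K$ is increasing, is at most $z^{d-1}$, and is asymptotic to $z^{d-2}/(d-2)!$ at infinity. Also $z^{d-1}g(z)$ is integrable at zero, by (13) for $\psi$.

For $n>2$, solve the Volterra equation $\chi_n(s)=c_n+\int_s^nK(z-s)g\chi_n\,dz$ on $(0,n]$, choosing $c_n>0$ so that $\chi_n(1)=1$. Each $\chi_n$ is positive and nonincreasing. Since $K(z)/K(z-1)$ is bounded for $z\ge2$,

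$$\chi_n(s)\le C+\int_s^2z^{d-1}g\chi_n\,dz\qquad(s\le1).$$

By Gronwall's inequality, the $\chi_n$ are uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a bounded $\chi\ge0$ with $\chi(1)=1$. For $L>\max(s,1)$,

$$\chi(s)-\int_s^LK(z-s)g\chi\,dz=\lim_n\Big(c_n+\int_L^nK(z-s)g\chi_n\,dz\Big).$$

As $K(z-s)/K(z-1)\to1$, the limit of the right side as $L\to\infty$ is a number $c_\infty\ge0$ that does not depend on $s$. We then have $\chi\ge c_\infty$ and $\int_1^\infty K(z-1)g\chi\,dz\le1$. The failure of (12) forces $c_\infty=0$.

Thus $\chi$ solves (14), and it is strictly positive by Lemma 2.2, as before. After normalization, $e^{-t_1}\chi(|t|)$ is the survival function of a member of $\mathcal P(h)$ that is not exchangeable. □

The criterion is easy to apply to the usual frailty models.

• Gamma frailty (Clayton): $\psi(s)=(1+s)^{-1/\alpha}$ with $\alpha>0$. Here $g$ is of order $s^{-d}$, so the law is always determinate.

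• Positive stable frailty (Gumbel-Hougaard): $\psi(s)=\exp(-s^{1/\alpha})$ with $\alpha\ge1$. Here $g\sim\alpha^{-d}s^{d/\alpha-d}$, so the law is determinate if and only if $\alpha>d$. For $d=2$, this says that Kendall's tau, $1-1/\alpha$, exceeds $1/2$.

• Inverse Gaussian frailty: $\psi(s)=\exp(\alpha(1-\sqrt{1+s}))$ with $\alpha>0$. Here $g$ is of order $s^{-d/2}$, so the law is never determinate.

## 5.2 The Hazard of a Gaussian Copula

The Gaussian cross-ratio varies too much along the level curves of $S$ for Theorem 4.2 to settle the whole family. The comparison method still applies, with different pairs.

**Theorem 5.2** *A bivariate normal law with correlation $\rho\in(-1,1)$ is determinate if and only if $\rho>0$.*

We first collect some formulas. Take standard marginals on $T=\mathbf R^2$, and put

$$\sigma=\sqrt{1-\rho^2},\qquad\xi=(x-\rho y)/\sigma,\qquad\eta=(y-\rho x)/\sigma.$$

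Let $m$ be the hazard function of the standard univariate normal law. We use the following standard properties.

- The function $\ell(z):=m(z)-z=m'(z)/m(z)$ is positive and decreasing.
- The derivatives $m'$ and $m''$ are bounded, and $m(z)\le C(1+z^+)e^{-(z^-)^2/2}$.
- As $z\to\infty$, $\ell(z)\sim1/z$ and $m'(z)=1+O(z^{-2})$.

Conditioning on one coordinate gives

$$h/a=m(\eta)/\sigma,\qquad h/b=m(\xi)/\sigma. \tag{15}$$

Moreover, $b=\int_x^\infty f\,dx'\big/\int_x^\infty aS\,dx'$ is a weighted average of $h/a$ over the half-line to the right of $(x,y)$. Since $m$ is increasing,

$$b\le m(\eta)/\sigma\ \text{ if }\rho>0,\qquad b\ge m(\eta)/\sigma\ \text{ if }\rho<0. \tag{16}$$

The same holds for $a$, with $\xi$ in place of $\eta$.

**Proof of Theorem 5.2:** The case $\rho=0$ is Example 3.1.

*Positive correlation.* Let $\tau=\rho/2$ and $\zeta=y-\tau x$, so that

$$\sigma\zeta=(1-\tau\rho)\eta+(\rho-\tau)\xi.$$

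Both coefficients are positive. With $k=\xi^-+\eta^-$, we therefore have $\xi^++\eta^+\le C(\zeta^++k)$ and $\zeta^-\le Ck$. By (15) and (16),

$$ab\le h\le\frac{m(\xi)m(\eta)}{\sigma^2}\le C(1+\zeta^+)^2e^{-k^2/8}\le N(\zeta), \tag{17}$$

where $N(\zeta):=C(1+\zeta^+)^2e^{-c(\zeta^-)^2}$. In particular, $a_y\le0$, and $h\le Ce^{-c(x^2+y^2)}$ on each half-plane $\{\zeta\le z\}$. It follows that $\mathcal B0$ is locally bounded, and by symmetry so is $\mathcal A0$.

Next, (15) gives

$$\Gamma:=\big(\log(b/a)\big)_y=\frac{\ell(\eta)+\rho\ell(\xi)}\sigma.$$

Considering $\xi<0$ and $\xi\ge0$ separately, we find

$$\Gamma\ge\gamma(\zeta):=\frac1\sigma\min\Big\{\rho\ell(0),\ \ell\Big(\frac{\sigma\zeta}{1-\tau\rho}\Big)\Big\}.$$

Let $W(\zeta)=1+\exp\int_0^\zeta\gamma$, so that $W'/W\le\Gamma$. As $\zeta\to\infty$, we have $\zeta\gamma(\zeta)\to(1-\tau\rho)/\sigma^2>1$, and hence $W^2/N\to\infty$. As $\zeta\to-\infty$, $W'$ decays only exponentially, so $N/W'\to0$.

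Fix $t\in T$ and $\delta>0$. Choose $z_1>\zeta(t)$ such that $\tau\delta^2W^2\ge2N$ on $[z_1,\infty)$. Then choose $\varepsilon_0\in(0,1)$ such that $\varepsilon_0N\le\tau\delta W'$ on $(-\infty,z_1]$. On that interval, put $w=\delta W$ and $\varepsilon=\varepsilon_0$. Continue these two functions of $\zeta$ by solving

$$w'=\frac{W'}Ww+\frac{\varepsilon N}\tau,\qquad\varepsilon'=\frac{\varepsilon w}2,$$

up to the point $z_2$ where $\varepsilon=1$. There is no blow-up while $\varepsilon\le1$, and $z_2$ is finite because $w\ge\delta W\ge\delta$. On both intervals,

$$\tau w'\ge\varepsilon N,\qquad\varepsilon'+(w'/w-\Gamma)^+\le\varepsilon w. \tag{18}$$

We claim that

$$u=\frac{(1-\varepsilon)ab}{b+w},\qquad v=b+w$$

is an upper pair on $\{\zeta\le z_2\}$. By (7), $uv-h=b_x-\varepsilon ab$. Since $v_x=b_x-\tau w'$, the first inequality in (4) follows from (17) and (18). The second amounts to $(a-u)_y\le\varepsilon ab$. Using $a_y\le0$, we obtain

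$$\begin{aligned}
(a-u)_y&=a_y\frac{w+\varepsilon b}{b+w}+a\frac{(1-\varepsilon)(bw'-wb_y)}{(b+w)^2}+\frac{ab\,\varepsilon'}{b+w}\\
&\le ab\Big[\frac{(1-\varepsilon)w}{(b+w)^2}\Big(\frac{w'}w-\Gamma\Big)+\frac{\varepsilon'}{b+w}\Big]\\
&\le\frac{ab}w\big[(w'/w-\Gamma)^++\varepsilon'\big]\le\varepsilon ab.
\end{aligned}$$

Let $\nu\in\mathcal P(h)$, and apply Lemma 2.5 on $E_t\cap\{\zeta\le z_2,\ x\le X\}$. At the top of each vertical section, $u=0$. For large $X$, the Gaussian decay of $h$ gives $b_\nu\le\mathcal B0\le\delta\le v$ on the right edge. Hence $b_\nu(t)\le b(t)+\delta W(\zeta(t))$.

Letting $\delta\to0$ gives $b_\nu\le b$, and by symmetry $a_\nu\le a$. As in Theorem 4.2, (3) turns these into equalities, so $\nu=\mu$.

*Negative correlation.* Put $\kappa=(1+\rho)/(1-\rho)\in(0,1)$, $s=x+y$ and $\omega=(x-y)/s$. Then

$$\xi=\frac{1-\rho}{2\sigma}\big(s+\kappa(x-y)\big),\qquad\eta=\frac{1-\rho}{2\sigma}\big(s-\kappa(x-y)\big).$$

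We work on the upper set $G=\{s>s_0,\ |\omega|<2/\kappa\}$, where $s_0$ will be large. All order estimates are uniform on $G$.

The function $S(t)=\int_{z\ge0}f(t+z)\,dz$ is log-concave, since marginals of log-concave functions are log-concave [12]. The ratio $S/f$ is a Laplace transform, and so is log-convex. Hence the Hessian of $\Lambda$ is bounded on $\mathbf R^2$. Together with (16), this shows that $n:=a+b$ satisfies $cs\le n\le Cs$ on $G$.

Outside a bounded set, the points of $T\setminus G$ with $x\ge y$ have $\eta\le-c\sqrt{x^2+y^2}$. There $h=a\,m(\eta)/\sigma$ has Gaussian decay. By symmetry, $H(T\setminus G)<\infty$.

Let $\beta=b/n=m(\eta)/(m(\xi)+m(\eta))$. Its first and second derivatives are $O(1/s)$, and $\omega(2\beta-1)\le0$. For $|\omega|\le1$, both $\xi$ and $\eta$ are of order $s$, so

$$\beta_x-\beta_y=-\frac{1+\rho}\sigma\cdot\frac{m'(\eta)m(\xi)+m(\eta)m'(\xi)}{(m(\xi)+m(\eta))^2}=-\frac\kappa s+O(s^{-3}).$$

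We can therefore choose $K>0$ such that $|\kappa+s(\beta_x-\beta_y)|\le2K\omega^2+Cs^{-2}$ on $G$. Fix $0<\delta<1-\kappa$, and define

$$q_\pm=s^\kappa\exp\big(\pm(K\omega^2+s^{-\delta})\big).$$

For either sign, and omitting the subscript, put

$$J=(\beta q)_x+((1-\beta)q)_y,\qquad P=\tfrac12\big[(\beta q)_x-((1-\beta)q)_y\big].$$

Both $P$ and $\nabla P$ are $O(s^{\kappa-1})$. Differentiation gives

$$J_\pm=\frac{q_\pm}s\Big[\kappa+s(\beta_x-\beta_y)\pm2K\omega(2\beta-1-\omega)\mp\delta s^{-\delta}\Big].$$

By the choice of $K$, for large $s_0$,

$$J_+\le-cs^{\kappa-1-\delta},\qquad J_-\ge cs^{\kappa-1-\delta}. \tag{19}$$

Let $w$ be the larger root of $w^2+(n-q)w=bq+P$. Then $w=O(s^\kappa)$, and differentiating the quadratic gives $\nabla w=O(s^{\kappa-1})$. It follows that

$$z:=w-\beta q=\frac{P+w(q-w)}n=O(s^{2\kappa-1}),\qquad\nabla z=O(s^{2\kappa-2}).$$

Define

$$u=a-(1-\beta)q+z,\qquad v=b+\beta q+z.$$

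The quadratic says exactly that $uv=ab+P$. Hence, by (7),

$$(uv-h)-v_x=-\tfrac12J-z_x,\qquad u_y-(uv-h)=-\tfrac12J+z_y.$$

Since $\delta<1-\kappa$, the bounds (19) dominate $\nabla z$. For large $s_0$, therefore, $(u_+,v_+)$ satisfies (4) and $(u_-,v_-)$ satisfies the reverse inequalities.

It remains to check signs and order. Fix $1<\omega_0<1/\kappa$. On the cone $|\omega|\le\omega_0$, the function $\beta$ is bounded away from 0 and 1, and $q_+-q_-\ge cs^{\kappa-\delta}$ dominates $z_\pm$. For large $s_0$, we thus have on this part of $G$

$$u_\pm,v_\pm\in[cs,Cs],\qquad u_+\le u_-,\qquad b<v_-\le v_+. \tag{20}$$

Every half-line directed upward or to the right eventually stays in the cone.

By (4), $v_+\exp(-\int^xu_+)$ decreases in $x$. It is eventually positive, so $v_+>0$ on $G$. Likewise $u_->0$. We may now replace $u_+$ and $v_-$ by their positive parts, which preserves the differential inequalities because $h>0$. This gives an upper and a lower pair, and (20) implies (5).

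For $t\in G$ and large $X$, the top and right edges of the rectangle $[t,(X,X)]$ lie in the cone. Lemma 2.5 and (20) then show that the pairs are ordered throughout $G$.

Lemmas 2.6 and 2.7 give a positive solution $F$ of (1) on $G$, with $\nabla\log(F/S)=O(s^\kappa)$. By (20), $F/S$ is not constant. Since $\log(F/S)=O(s^{1+\kappa})$ and $\kappa<1$,

$$\int_GF\,dH=\int_G(F/S)f<\infty.$$

Corollary 2.3 gives a second law with hazard $h$. □

## 5.3 Test of Equality of Distributions

The two-sample statistics in §5.2 of [2] estimate differences of integrated hazards. If $\mu$ is determinate, every other absolutely continuous law differs from it in integrated hazard on some bounded rectangle. If $\mu$ is not determinate, there is an alternative for which the difference vanishes on every set, however large the observation window. By the preceding results, this happens for FGM laws, inverse Gaussian frailty laws, normal laws with $\rho\le0$, and bivariate Gumbel-Hougaard laws with $\alpha\le2$.

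Comparing both marginal hazards as well removes the difficulty. Under positive dependence, one of them is enough.

**Proposition 5.3** *Let $\mu$ satisfy Assumption 4.1, with $\theta\ge1$. If $\nu$ has the same hazard and the same first marginal as $\mu$, then $\nu=\mu$.*

**Proof:** Let $S_1$ and $S_2$ be the marginal survival functions of $\mu$, and put $h_2(y)=\sup_xb(x,y)$. By (7), $b$ is nonincreasing in $x$, so monotone convergence gives $\int_{y'<y}h_2=-\log S_2(y)$. Hence

$$S(x,y')\le S_1(x)\le S(x,y)/S_2(y)\qquad(y'<y).$$

Since $S_\nu(x,y)\le S_1(x)$, the function $\Delta(y)=\sup_x|S_\nu(x,y)/S(x,y)-1|$ is at most $1/S_2(y)$. Equality of the first marginals gives

$$(S_\nu-S)(x,y)=-\int_{\{x'\ge x,\ y'<y\}}(S_\nu-S)\,dH.$$

The absolute value of the right side is at most $\int_{y'<y}\Delta(y')(bS)(x,y')\,dy'$. Therefore

$$\Delta(y)\le\frac1{S_2(y)}\int_{y'<y}\Delta(y')h_2(y')\,dy',$$

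and Gronwall's inequality yields $\Delta=0$. □

The condition $\theta\ge1$ holds for every shared frailty model, including independence, because the generator $\psi$ is then log-convex.

# References

[1] Basu, A. P., Bivariate failure rate, *Journal of the American Statistical Association* 66, 1971, 103-104.

[2] Carabarin Aguirre, A. and Ivanoff, B. G., Hazard estimation under generalized censoring, arXiv:0812.2987, 2008.

[3] Clayton, D. G., A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence, *Biometrika* 65, 1978, 141-151.

[4] Dabrowska, D. M., Kaplan-Meier estimate on the plane, *The Annals of Statistics* 16, 1988, 1475-1489.

[5] Hougaard, P., A class of multivariate failure time distributions, *Biometrika* 73, 1986, 671-678.

[6] Janjigian, C., Rassoul-Agha, F. and Seppäläinen, T., Rooted Gibbs-DLR measures in planar directed polymers, arXiv:2608.09881, 2026.

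[7] Johnson, N. L. and Kotz, S., A vector multivariate hazard rate, *Journal of Multivariate Analysis* 5, 1975, 53-66.

[8] Kalbfleisch, J. D. and Prentice, R. L., *The Statistical Analysis of Failure Time Data*, second edition, Wiley, 2002.

[9] McNeil, A. J. and Nešlehová, J., Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions, *The Annals of Statistics* 37, 2009, 3059-3097.

[10] Navarro, J., Characterizations using the bivariate failure rate function, *Statistics & Probability Letters* 78, 2008, 1349-1354.

[11] Oakes, D., Bivariate survival models induced by frailties, *Journal of the American Statistical Association* 84, 1989, 487-493.

[12] Prékopa, A., On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum (Szeged)* 34, 1973, 335-343.

[13] Puri, P. S. and Rubin, H., On a characterization of the family of distributions with constant multivariate failure rates, *The Annals of Probability* 2, 1974, 738-740.

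[14] Sattinger, D. H., Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana University Mathematics Journal* 21, 1972, 979-1000.

[15] Siegrist, K., Constant rate distributions on partially ordered sets, arXiv:0810.2105, 2008.
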